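# On Optimal Convex Cells for High-Resolution Sampling of Two-Dimensional Signals: A Trapezoid Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work solves the high-resolution adaptive sampling problem for two-dimensional signals and convex cells. A given $C^2$ signal on the unit square is represented by its averages over $N$ convex cells, chosen to minimize the mean-squared error (MSE). The analogy with quantization suggests hexagonal cells. We prove that the optimal cell is instead a trapezoid, whose parallel sides have the ratio $0.6422\ldots$. There are three results. First, $N^{4/3}$ times the least MSE converges to an affine-invariant integral of the signal, multiplied by an explicit algebraic constant $0.032865\ldots$. Second, binary trees of straight cuts attain this limit. Third, if the limit is positive, then in every asymptotically optimal sequence of convex partitions all but $o(N)$ cells are asymptotically affine images of that trapezoid. These are the sampling counterparts of the hexagon theorem of planar quantization and of its stability version.

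**Index Terms:** High-resolution sampling, adaptive sampling, convex partitions, Gersho's conjecture, hexagon theorem.

## I. Introduction

High-rate quantization theory asks how densely cells should be placed and what shape they should have. The formulas of Bennett, Panter and Dite, and Zador answer the first question [1]. The second determines the constant in those formulas and is much harder. Gersho [2] conjectured that optimal cells are asymptotically scaled copies of a single polytope. In the plane, the optimality of the regular hexagon is a theorem of Fejes Tóth [3] (see also Newman [4]), and Gruber [5] showed that nearly optimal configurations are nearly hexagonal.

Dar and Bruckstein [6] carried these questions over to the sampling of a deterministic signal, where each cell of a partition is represented by one number. In one dimension they obtained a duality with quantization. In higher dimensions they assumed that the optimal sampling cells are Gersho's polytopes, which in the plane gives hexagons and an MSE of order $N^{-1}$. Their calculation replaces $(\nabla\varphi\cdot\mathbf e)^2$ by $\|\nabla\varphi\|^2\|\mathbf e\|^2$, so it does not register the benefit of stretching a cell along a level curve.

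That benefit is known in approximation theory. Kochurov [7] in the plane, and Davydov [8] in all dimensions, improved the order of approximation by using thin convex cells. In the plane the MSE becomes $O(N^{-4/3})$, and this order cannot be improved in general. Davydov, Kozynenko and Skorokhodov [9] extended the estimate to wide Sobolev classes and review the lower bounds. The constructions in [8], [9] slice squares by parallel lines. They identify the order of the error, but neither the best constant nor the best cell. Sharp asymptotics for other adaptive schemes, notably triangulations, are surveyed in [10].

Here we determine both the constant and the cell. A *convex partition* of $\Omega=[0,1]^2$ is a finite cover of $\Omega$ by compact convex subsets with nonempty, disjoint interiors. It is a *tree partition* if it is obtained by repeatedly cutting a cell in two along a line. For a partition $\mathcal P$ put

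$$MSE(\mathcal P)=\sum_{C\in\mathcal P}\int_C(\varphi-\varphi_C)^2,$$

where $\varphi_C$ is the average of $\varphi$ over $C$. Let $MSE_N$ be the infimum over convex partitions with at most $N$ cells. Define

$$J=\varphi_{xx}\varphi_y^2-2\varphi_{xy}\varphi_x\varphi_y+\varphi_{yy}\varphi_x^2,\qquad I=\int_\Omega|J|^{2/7}.$$

Thus $|J|$ is $\|\nabla\varphi\|^3$ times the curvature of the level curve. This quantity is invariant under area-preserving affine maps and is familiar from affine scale-space theory [11]. Finally, let $r>0$ and $G$ be given by

$$r^2=\frac{45-\sqrt{1545}}{120},\qquad G=\frac{2+45r^2}{960\,r^{4/3}}=0.032865\ldots\tag{1}$$

**Theorem 1.** *For every $\varphi\in C^2(\Omega)$,*

$$\lim_{N\to\infty}N^{4/3}MSE_N=G\,I^{7/3}.$$

*The limit is the same if only tree partitions are allowed.*

**Theorem 2.** *Let $\varphi\in C^2(\Omega)$ and $I>0$. Let $\mathcal P_N$ be convex partitions with at most $N$ cells such that $N^{4/3}MSE(\mathcal P_N)\to GI^{7/3}$. Then there are $\varepsilon_N\to0$ such that at least $(1-\varepsilon_N)N$ cells $C\in\mathcal P_N$ have both of these properties:*

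1. *$|C\,\triangle\,T_C|\le\varepsilon_N|C|$ for a trapezoid $T_C$ whose parallel sides have the ratio $(1-r)/(1+r)=0.6422\ldots$;*
2. *$\big|\,N|C|\,|J|^{2/7}/I-1\big|\le\varepsilon_N$ throughout $C$.*

Trapezoids with a given ratio of parallel sides form a single affine class. So the single-shape hypothesis of [6] holds for convex cells in the plane, once scaled copies are replaced by affine images and the hexagon by this trapezoid.

The main difficulty is the lower bound. We charge the error to the upper boundaries of the cells and sweep a line across the partition. The upper neighbor of a cell changes only when another cell begins or ends. Putting a price on these events reduces the problem to a scalar inequality, which is sharp at the trapezoid. Bounded correction terms that cancel between neighbors were also used by Hales for the honeycomb problem [12], although the terms here are different.

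Section II constructs the trapezoid tiling for a model signal. Section III adapts it to general signals. Section IV proves the lower bound and Theorem 2, and Section V concludes. Two estimates are proved in the appendices.

## II. Analysis for the Parabolic Signal

### A. The Trapezoid Tiling

The local model of a signal with curved level lines is $u(x,y)=y-x^2/2$. For $w>0$ and, for the moment, any $r\in(0,1)$, set

$$L=\tfrac w2(1+r),\qquad \ell=\tfrac w2(1-r),\qquad \delta=\tfrac12(L^2-\ell^2)=\tfrac12w^2r .$$

For integers $i\equiv j\pmod 2$, the equation $u=j\delta-(x-iw)^2/2$ describes a straight line, tangent to the level curve $u=j\delta$. Call $j$ the level of this line. Let $K_j$ be the convex set lying above all lines of level at most $j$.

Fix $i\equiv j$ and write $s=x-iw$. For $|s|\le w$, the highest lines of levels $j$, $j-1$ and $j-2$ have $u-j\delta$ equal to

$$-s^2/2,\qquad -\delta-(w-|s|)^2/2,\qquad -2\delta-s^2/2 .$$

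The first exceeds the second exactly when $|s|<L$. The second exceeds the third exactly when $|s|>\ell$. Hence the line $(i,j)$ cuts from $K_{j-1}$ a trapezoid $T_{ij}$ whose parallel sides have horizontal lengths $2L$ and $2\ell$.

Trapezoids of the same level are disjoint because $L<w$, and removing them leaves $K_j$. They therefore tile the plane. Making the cuts in order of increasing level shows that the tiling induces a tree partition of every bounded convex polygon.

Up to a constant, $u$ has the same distribution on each $T_{ij}$. For $T=T_{00}$ and any polynomial $F$,

$$\frac12\int_TF'(u)=\int_0^LF(-\tfrac{s^2}2)\,ds-\int_0^\ell F(-2\delta-\tfrac{s^2}2)\,ds-\int_\ell^LF(-\delta-\tfrac{s^2}2)\,ds.\tag{2}$$

Taking $F=u,u^2,u^3$ gives the area $A$ of $T$, the mean $-t_*$ of $u$ on $T$, and its variance:

$$A=w^3r,\qquad t_*=\frac{w^2(1+12r-3r^2)}{24},\qquad \mathrm{Var}=\frac{w^4(1+45r^2-15r^4)}{720}.$$

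The ratio $\mathrm{Var}/A^{4/3}$ depends only on $r$. It is stationary when $60r^4-45r^2+2=0$. From now on $r$ is the root in (1), for which

$$\mathrm{Var}=G\,A^{4/3}.\tag{3}$$

For comparison, columns of width $w$ sliced by parallel tangents at spacing $d$ give the variance $d^2/12+w^4/720$. Their best constant is $30^{-1/3}/8=0.0402\ldots$, which is 22% larger than $G$.

### B. Normalization and Stationarity

For the lower bound we fix $w$ so that $\mathrm{Var}=3/7$, and put

$$\mu=\tfrac47A,\qquad m=\tfrac12L^2-t_*,\qquad a=m+\delta,\qquad n=a+m,\qquad P(v)=\tfrac13v^3-v .$$

Consider $\Gamma=\frac12\int_T\big(1-(u+t)^2\big)$ as a function of $(t,\ell,L)$. It is stationary in $t$ at $t_*$. It is stationary in $w$ because $7\,\mathrm{Var}=3$, and in $r$ at fixed area by the choice of $r$. Its value there is $\mu/2$. Write

$$I_0=\int_0^\ell P'(t_*-2\delta-\tfrac{s^2}2)\,ds,\quad I_1=\int_\ell^LP'(t_*-\delta-\tfrac{s^2}2)\,ds,\quad I_2=\int_0^LP'(t_*-\tfrac{s^2}2)\,ds .$$

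By (2), the three stationarity conditions read

$$I_0+I_1=I_2,\qquad P(-a)-P(-m)=L(2I_0+I_1)=-\ell(2I_0+I_1).$$

With $\kappa=I_0$ we conclude that

$$P(-a)=P(-m)=P(n)=:p,\qquad I_1=-2\kappa,\qquad I_2=-\kappa.\tag{4}$$

Here $P(n)=p$ because the three roots of $P-p$ sum to zero. The numerical values are:

| $L$ | $\ell$ | $\delta$ | $t_*$ | $m$ | $a$ | $n$ | $p$ | $\kappa$ | $\mu/2$ |
|---|---|---|---|---|---|---|---|---|---|
| 1.92312 | 1.23518 | 1.08636 | 1.44282 | 0.40637 | 1.49274 | 1.89911 | 0.38400 | 0.02512 | 1.96061 |

## III. Tree-Structured Sampling of General Signals

We now prove the upper bound in Theorem 1. It follows from a local statement.

**Proposition 1.** *Let $\mathbf x_0\in\Omega$, $\omega=|J(\mathbf x_0)|^{2/7}$ and $\varepsilon>0$. There are $M>0$ and a neighborhood of $\mathbf x_0$ in $\Omega$ with the following property for all small $h$. Every square $S$ in the neighborhood with side between $Mh$ and $2Mh$ has a tree partition with at most $(\omega+\varepsilon)|S|h^{-3}$ cells and squared error at most $(G\omega+\varepsilon)|S|h^4$.*

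*Proof.* Take orthonormal coordinates $(\xi_1,\xi_2)$ at the center of $S$ in which the gradient there is $(0,g)$, with $g\ge0$. Let $q=\varphi_{\xi_1\xi_1}$ at the center, so that $J=g^2q$ there.

Cut $S$ into $O(h^{-1/2})$ strips of height at most $h^{3/2}$ by lines $\xi_2=\text{const}$. Their heights sum to at most $3Mh$. For fixed $M$, Taylor's formula gives on each strip

$$\varphi=\mathsf a(\xi_1,\xi_2)+\tfrac12q\xi_1^2+o(h^2),\tag{5}$$

where $\mathsf a$ is affine with gradient $(O(h),g)$. The remainder is uniform in $S$ and in the strip.

*1) The case $\omega>0$.* The affine coordinates

$$x=|q|^{1/2}|J|^{-1/6}\xi_1,\qquad y=-\operatorname{sign}(q)\,|J|^{-1/3}\mathsf a$$

preserve area and turn the main part of (5) into $\pm|J|^{1/3}u$. Partition each strip by the tiling of Section II-A, scaled to have cell area $h^3/\omega$.

A trapezoid meeting the strip has $\xi_1$-extent at most $ch$, with $c$ independent of $M$, and $\xi_2$-extent $O(h^2)$. Enlarging every strip by these amounts shows that the trapezoids used have total area at most $(1+O(1/M)+o(1))|S|$. This bounds their number.

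By (3), the error of the main part per unit area is $G|J|^{2/3}\omega^{-4/3}h^4$. On a small neighborhood its coefficient is as close to $G\omega$ as we wish. The remainder in (5) adds $o(h^4)$. A large $M$ completes this case.

*2) The case $\omega=0$.* Fix a small $\varepsilon'>0$. We can choose $M$ and the neighborhood so that $|q|M^2\le\varepsilon'$ and $g\le\varepsilon'^2M$ for all centers. Indeed, take $M$ large if $\nabla\varphi(\mathbf x_0)\neq0$, and small otherwise.

Cut each strip along level lines of $\mathsf a$, at levels $\varepsilon'h^2$ apart. The pointwise error is at most $3\varepsilon'h^2$. The number of cells is at most

$$3Mg/(\varepsilon'h)+O(h^{-1/2})\le4\varepsilon'|S|h^{-3}.\qquad\blacksquare$$

By compactness, $\Omega$ has a fixed grid of squares, each contained in one such neighborhood on which $|J|^{2/7}$ is within $\varepsilon$ of $\omega$. Subdivide each grid square into equal squares of the required size and apply the proposition. The result is a tree partition with at most $(I+2\varepsilon)h^{-3}$ cells and MSE at most $(GI+2\varepsilon)h^4$. Taking $h^3=(I+2\varepsilon)/N$, and then $\varepsilon\to0$, proves the upper bound.

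## IV. Analysis for Arbitrary Convex Partitions

### A. Two Scalar Inequalities

Let $\sigma=a^2-1$ and $x_+=\max(x,0)$. Define

$$U(t)=\begin{cases}P(t),&-a\le t\le n,\\ p,&t>n,\end{cases}\qquad V(b)=\begin{cases}(p+\sigma(b+a))_+,&b<-a,\\ P(b)_+,&-a\le b\le1,\\ p,&b>1.\end{cases}$$

Then $U\le P$ and $0\le V\le2/3$. The first inequality splits the error on a vertical segment between its two ends.

**Lemma 1.** *If $b\le b'\le t$ and $t\ge-a$, then*

$$e:=P(t)-P(b')+\sigma(b'-b)-U(t)+V(b)\ge0 .$$

*If also $b\le0$ and $t\ge3$, then $e\ge1$.*

*Proof.* If $b>1$, then $P(t)\ge P(b')$ and $U(t)\le p=V(b)$. So let $b\le1$.

Suppose that $b'\le a$. The function equal to $V$ on $(-\infty,1]$ and to $0$ on $[1,a]$ majorizes $P$ and has slope at most $\sigma$. Hence $P(b')\le V(b)+\sigma(b'-b)$, and $e\ge P(t)-U(t)$.

If $b'>a$, then $P(t)\ge P(b')$ and $U(t)\le p$, so $e\ge\sigma(a-b)-p>0$. These two bounds give both claims. $\blacksquare$

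Let $\chi$ be the odd function with $\chi'(x)=(\kappa-|x|/25)_+$. Then $|\chi|\le12.5\kappa^2<0.008$. Define the *price*

$$\psi(d)=0.215-\chi(d-\delta),$$

which is positive and nonincreasing.

**Lemma 2.** *For $t\ge-a$, $k\ge0$ and real $d_0,\dots,d_k$, let*

$$\mathcal G=\int_0^{t+a}\Big[\max_jV(t-d_j-z)-U(t-z)\Big]_+\frac{dz}{\sqrt{2z}} .$$

*Then*

$$\mathcal G+\psi(d_k)-\sum_{j=1}^k\psi(|d_j-d_{j-1}|)\le\frac\mu2.\tag{6}$$

*If the left side tends to $\mu/2$ along a sequence of data, then eventually $k=1$, and $t\to t_*$ and $\{d_0,d_1\}\to\{\delta,2\delta\}$.*

The proof is in Appendix A.

### B. The Sweep Inequality

Let $Q\subset\Omega$ be compact and convex, and let $(x,y)$ be orthonormal coordinates. Suppose that $y=Y(x,\varphi(x,y))$ on $Q$. Here $Y(x,u)$ is a $C^2$ function on the product of the $x$-projection of $Q$ with $\varphi(Q)$, and

$$0<\alpha_1\le Y_u\le\alpha_2,\qquad Y_{xx}\ge\varrho>0.\tag{7}$$

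Put $\theta=\alpha_2\sqrt{\alpha_1/\varrho}$.

**Proposition 2.** *Let $C_1,\dots,C_{N_Q}\subset Q$ be compact convex sets with nonempty disjoint interiors. For all real $c_i$ and all $\lambda>0$,*

$$\sum_i\int_{C_i}(\varphi-c_i)^2+a^2\lambda\,\Big|Q\setminus\bigcup_iC_i\Big|\ \ge\ \frac{\alpha_1}{\alpha_2}\lambda|Q|-\theta\lambda^{7/4}\mu N_Q-\tfrac23\alpha_1\lambda^{3/2}\operatorname{diam}Q.\tag{8}$$

*Proof.* We measure horizontal lengths in $X=x/\Lambda$, where $\Lambda=\lambda^{1/4}\alpha_2/\sqrt{\varrho\alpha_1}$. The *height* of a point relative to $C_i$ is $v=(\varphi-c_i)/\sqrt\lambda$.

*1) Arcs.* Let $y=\gamma(x)$ be the concave upper boundary of $C_i$. Put $u(x)=\varphi(x,\gamma(x))$, let $t_i(x)$ be the corresponding height, and let $x^*$ maximize it. Fix $x\ne x^*$ at which $\gamma$ is differentiable, and set $D(\xi)=\gamma(\xi)-Y(\xi,u(x))$. Then

$$D(x)=0,\qquad D(x^*)\ge\alpha_1(u(x^*)-u(x)),\qquad D'(x)=Y_u\,u'(x).$$

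Since $D+\varrho\xi^2/2$ is concave,

$$D'(x)(x^*-x)\ge D(x^*)+\tfrac12\varrho(x^*-x)^2\ge|x^*-x|\sqrt{2\varrho D(x^*)} .$$

So $t_i$ decreases strictly on moving away from $x^*$, and the drop $z=t_i(x^*)-t_i(x)$ satisfies

$$|dX|\le|dz|/\sqrt{2z}.\tag{9}$$

The *arc* of $C_i$ is the part of its upper boundary on which $t_i\ge-a$, provided this part has positive length. It is connected. The point $x^*$ divides it into two *halves*, one of which may be a single point.

*2) Vertical lines.* Let $\rho=v^2$ on the cells and $\rho=a^2$ elsewhere in $Q$. The left side of (8) is $\lambda\int_Q\rho$. Since $dy=\sqrt\lambda\,Y_u\,dv$, it is at least

$$\frac{\alpha_1}{\alpha_2}\lambda|Q|+\theta\lambda^{7/4}\iint(\rho-1)\,dv\,dX.\tag{10}$$

On a generic vertical line, list the arcs that it meets from bottom to top. Append a fictitious last arc with sample value $0$. If arc $i$ is followed by arc $i'$, call $d^{(i)}=(c_{i'}-c_i)/\sqrt\lambda$ its *difference*.

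Consider the segment from the preceding arc, or from the bottom of $Q$, up to arc $i$. In heights relative to $C_i$ it is an interval $[b_i,t_i]$, of which $C_i$ occupies a part $[b_i',t_i]$. The rest is uncovered, or lies in cells whose upper boundary has height below $-a$. There $\rho-1\ge\sigma$. Hence the integral of $\rho-1$ over the segment is at least $U(t_i)-V(b_i)+e_i$, with $e_i\ge0$ as in Lemma 1.

Above the last true arc, $\rho\ge1$. Also $b_{i'}=t_i-d^{(i)}$ and $0\le V\le2/3$. Summing gives

$$\int(\rho-1)\,dv\ge-\tfrac23-\sum_i\big[V(t_i-d^{(i)})-U(t_i)\big]+\sum_ie_i.\tag{11}$$

*3) The sweep.* Move the line from left to right. Two arcs never exchange places, since their cells have disjoint interiors. At an abscissa where the list changes, first delete the arcs that end there, and then insert those that begin there, one at a time.

Suppose an arc has difference $d$ when it is inserted or deleted. Then the arc just below it, if there is one, changes its successor, and its difference changes by $\pm d$. Every change of successor arises in this way.

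Each arc thus has a finite sequence of differences, valid on consecutive closed intervals, some possibly of length zero. Split the sequence at a term whose interval contains $x^*$, and give that term to both halves. Read outward, each half has a sequence $d_0,\dots,d_k$, where $d_k$ is the difference at insertion or deletion. Since $\psi(d)\ge\psi(|d|)>0$,

$$\sum_{\text{halves}}\Big[\psi(d_k)-\sum_{j=1}^k\psi(|d_j-d_{j-1}|)\Big]\ge0.\tag{12}$$

By (9) and Lemma 2, each half has a nonnegative *deficit*

$$\frac\mu2-\psi(d_k)+\sum_{j=1}^k\psi(|d_j-d_{j-1}|)-\int_{\text{half}}\big[V(t_i-d^{(i)})-U(t_i)\big]dX .\tag{13}$$

Integrating (11) and using (10), (12) and (13) proves (8). $\blacksquare$

Define the *slack* $s_i\ge0$ of an arc as the sum of its two deficits and $\int e_i\,dX$. The proof shows that $\mu N_Q$ in (8) may be replaced by $\sum_{\text{arcs}}(\mu-s_i)$.

### C. The Lower Bound in Theorem 1

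We may assume $I>0$. Fix a small $\varepsilon>0$, and consider an interior point at which $J\ne0$. Replacing $\varphi$ locally by $-\varphi$, we may assume $J<0$. Take the $y$-axis along the gradient. The implicit function theorem gives $Y$ with $Y_u=1/\varphi_y$ and $Y_{xx}=|J|/\varphi_y^3$. So every small enough closed square $Q$ centered at the point satisfies (7) with

$$\alpha_2\le(1+\varepsilon)\alpha_1,\qquad Y_{xx}\le(1+\varepsilon)\varrho,\qquad (1+\varepsilon)^{-1}\le\theta^{4/7}|J|^{2/7}\le1+\varepsilon\ \text{ on }Q.\tag{14}$$

By Vitali's covering theorem, finitely many disjoint such squares carry at least $(1-\varepsilon)I$ of the integral of $|J|^{2/7}$. Fix $d>0$ smaller than their mutual distances.

Let $\mathcal P$ be a convex partition with at most $N$ cells. A cell of diameter less than $d$ meets at most one square. By Appendix B, the remaining cells occupy an area $O(MSE(\mathcal P))$ within the squares.

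Apply Proposition 2 in each square to its intersections with the cells of diameter less than $d$, using

$$h^3=\frac I{AN},\qquad\lambda=h^4\theta^{-4/7}.$$

Then $\theta\lambda^{7/4}=h^7$ in every square, and $\mu Nh^7=\frac47Ih^4$. Let $N'\le N$ be the total number of arcs. Summing over the squares gives

$$(1+O(h^4))\,MSE(\mathcal P)\ge\big(\tfrac37-3\varepsilon\big)Ih^4+h^7\Big[\mu(N-N')+\sum_is_i\Big]-O(h^6).\tag{15}$$

The implied constants depend only on $\varphi$ and the squares. By (3), $\frac37Ih^4=GI^{7/3}N^{-4/3}$. Letting $N\to\infty$ and then $\varepsilon\to0$ completes the proof of Theorem 1. $\blacksquare$

### D. The Shape of Optimal Cells

We now prove Theorem 2. Let $\varepsilon$ tend to zero with $N$, changing the family of squares so slowly that constants depending on it are $o(1/h)$. Then (15) gives $N-N'=o(N)$ and $\sum s_i=o(N)$. Hence $N-o(N)$ arcs have slack $o(1)$, uniformly. Call these arcs and their cells *good*.

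*1) Upper boundaries.* By Lemma 2, each half of a good arc has $k=1$, maximal height $t_*+o(1)$, and differences $\delta+o(1)$ and $2\delta+o(1)$.

Consider the two limiting functions $V(t_*-d-z)-U(t_*-z)$, for $d=\delta$ and $d=2\delta$.

- For $0\le z<\ell^2/2$, the one with $d=2\delta$ is positive and strictly larger.
- For $\ell^2/2<z<L^2/2$, the one with $d=\delta$ is positive and strictly larger.
- For $L^2/2<z\le t_*+a$, both are negative.

The integral in (13) is within $o(1)$ of $\mathcal G$. In view of (9), the measure $|dX|$ on the $z$-axis therefore converges in total variation to $dz/\sqrt{2z}$ restricted to $[0,L^2/2]$. Moreover, the larger function is in use outside a set of length $o(1)$.

Center $X$ at $x^*$. It follows that a good arc extends over $|X|\le L+o(1)$, and its height tends to $t_*-X^2/2$ locally uniformly on $(-L,L)$. Its successor changes exactly twice, at $X=\pm\ell+o(1)$.

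Call the three resulting pieces *teeth*. Relative to the successor, their limiting heights are as follows. The middle tooth has length $2\ell$ and both ends at height $-a$. A side tooth has length $L-\ell$ and falls from $-m$ to $-a$, starting with slope of modulus $\ell$.

*2) Most good arcs lie over teeth.* The teeth have total length $(2L+o(1))N$. Those directly below a fictitious arc have total length at most $\sum_Q\operatorname{diam}Q/\Lambda=o(N)$.

By (9), the part of any arc with $t_i<3$ has length at most $2\sqrt{2(3+a)}<6$. Where $t_i\ge3$ and the arc lies directly over a tooth, Lemma 1 gives $e_i\ge1$. So the teeth directly below arc $i$ have total length at most $6+s_i$. The sum of this bound over the arcs that are not good is $o(N)$.

Consequently, all but $o(N)$ good arcs lie directly over teeth outside a set of length $o(1)$.

*3) Lower boundaries.* Take any sequence of cells $C$ with such arcs, one for each $N$. Outside a set of length $o(1)$ we have $-a<b_i\le b_i'\le t_i<a$, and then

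$$e_i\ge\int_{b_i}^{b_i'}(a^2-v^2)\,dv .$$

Thus $b_i'-b_i\to0$ in measure.

Let $u^*=u(x^*)$ and use the affine coordinates $X$ and

$$Z=t_i(x^*)+\frac{y-Y(x^*,u^*)-Y_x(x^*,u^*)(x-x^*)}{\alpha_1\sqrt\lambda}.$$

By (14), $Z=v+X^2/2+o(1)$ on bounded sets. The upper boundary of $C\cap Q$ therefore tends to the segment $Z=t_*$, $|X|<L$.

Only boundedly many teeth fit below the arc, so along a subsequence their types and positions converge. The lower boundary of $C\cap Q$ is convex and converges in measure. It therefore converges locally uniformly to a convex function composed of limiting teeth.

The lengths of these teeth sum to $2L$. Since $4\ell>2L$ and $2L/(L-\ell)=5.59\ldots$, there must be one middle tooth and two side teeth.

An end at height $-m$ cannot lie inside $(-L,L)$. By continuity it would meet another such end, and the two would form a concave corner. So the side teeth are outermost, with their high ends at $X=\pm L$. This is the lower boundary of $T$, translated by $t_*$.

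The vertical thickness of $C\cap Q$ is concave, and its limit vanishes linearly at $\pm L$. Hence $C\cap Q$ extends only $o(1)$ beyond these points, and converges to the translate of $T$. The sequence was arbitrary, so the convergence is uniform over the cells considered.

*4) Areas.* In the original coordinates these sets have diameter $O(h)$ and area

$$(1+o(1))A\theta\lambda^{3/4}=(1+o(1))\frac{I}{N|J|^{2/7}} .$$

Only $O(h^{-2})$ of them meet the boundary of their square, with a constant depending on the family. This is $o(N)$. For the others $C=C\cap Q$, which proves Theorem 2. $\blacksquare$

## V. Conclusion

For $C^2$ signals on the square, the least MSE of sampling with convex cells is now known to leading order, including its constant. Trees of straight cuts attain it. When some level curves are curved, almost all cells of an asymptotically optimal partition approach one affine class of trapezoids. The analysis counts cells rather than the bits needed to describe them. It leaves open the optimal cell in higher dimensions, and the optimal cell when the partition must be a Voronoi diagram.

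## Appendix A: Proof of the Priced Inequality

We prove Lemma 2. All decimal bounds come from evaluating the displayed elementary functions at the constants of Section II-B.

### A. Preliminaries

For a function $F$ let $\langle F\rangle(y)=\int_0^\infty F(y-z)\,dz/\sqrt{2z}$. If $F\ge0$, then $\langle F\rangle$ decreases to the right of the support of $F$. Define two nonnegative functions, both zero outside the stated intervals:

$$f(y)=p-P(y-m)\ \text{ on }[0,n+m],\qquad g(y)=P(y-a)-p\ \text{ on }[0,\delta].$$

The function $g$ is concave on its support. Its maximum is $\bar g=2/3-p=0.28266\ldots$, attained at $a-1$, and $\int g=n\delta^3/12=0.2029\ldots$.

Put $W=\langle f\rangle$ and $B=\langle g\rangle$. Integration gives

$$W(y)=\sqrt{2y}\,\big[\tfrac23(1-m^2)y+\tfrac8{15}my^2-\tfrac{16}{105}y^3\big],\qquad0\le y\le n+m .$$

Similarly, $B(y)=B_0(y)+W(y-\delta)$ for $0\le y\le n+a$, where

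$$B_0(y)=\sqrt{2y}\,\big[\tfrac23\sigma y-\tfrac8{15}ay^2+\tfrac{16}{105}y^3\big].$$

Let $\zeta_0=\ell^2/2$ and $\zeta_1=L^2/2$. By (2) and (4), we have the exact identities

$$W(\zeta_1)+B(\zeta_0)+B(\zeta_1)=\frac\mu2,\qquad W'(\zeta_1)=B'(\zeta_0)=\kappa,\qquad B'(\zeta_1)=-2\kappa.\tag{16}$$

The three summands are approximately $1.55152$, $0.28286$ and $0.12623$. We claim that

$$W(\zeta_1+\tau)\le W(\zeta_1)+\kappa\tau-0.4\tau^2,\qquad0\le\zeta_1+\tau\le n+m,\tag{17}$$

$$B(\zeta_0+\beta)\le B(\zeta_0)+\kappa\beta-0.4\beta^2,\qquad0\le\zeta_0+\beta\le\delta.\tag{18}$$

On these intervals,

$$W''=\sqrt{2/y}\,\big[\tfrac12(1-m^2)+2my-\tfrac43y^2\big],\qquad B''=\sqrt{2/y}\,\big[\tfrac12\sigma-2ay+\tfrac43y^2\big].$$

The first is decreasing, and $W''(\zeta_1)<-2.7$. The second is convex and is below $-1.4$ at both $\zeta_0$ and $\delta$. So in (17) and (18), the left side minus the right side is first convex and then concave, with a double zero in the concave part. At the left endpoint it is below $-0.13$ and $-0.03$, respectively. This proves both claims. In particular, $\max W<1.552$ and $\max B<0.284$.

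For $y>\delta$ we have $B(y)=\int g(s)(2(y-s))^{-1/2}ds$, so $B''$ decreases. Hence the quotient $[B(\zeta_1+\eta)-B(\zeta_1)+2\kappa\eta]/\eta^2$ decreases in $\eta$. From $B''(\zeta_1)<0.063$ and $B(1.17)<0.1914$ we obtain

$$B(\zeta_1+\eta)\le B(\zeta_1)-2\kappa\eta+\begin{cases}0.032\,\eta^2,&\eta\ge0,\\0.068\,\eta^2,&1.17-\zeta_1\le\eta\le0.\end{cases}\tag{19}$$

Finally, put $y_j=t-d_j+a$. Since $[V-U]_+\le(p-U)_++(V-p)_+$,

$$\mathcal G\le W(t+m)+H,\qquad H=\int_0^\infty\max_jg(y_j-z)\frac{dz}{\sqrt{2z}}.\tag{20}$$

### B. Configurations Far from the Trapezoid

Since $|\chi|<0.008$, inequality (6) holds with a margin of at least $0.001$ whenever

$$\mathcal G\le1.736+0.207k.\tag{21}$$

*1) The case $t\notin(-m,n)$.* Here $W(t+m)\le W(n+m)<1.22$. The maximum in $H$ is at most $\bar g$ and is supported on a set of measure at most $(k+1)\delta$. So

$$H\le\bar g\sqrt{2(k+1)\delta}<0.417\sqrt{k+1},$$

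and (21) holds for all $k$. From now on $-m<t<n$.

*2) The case $k\ge2$.* Using $V\le2/3$ gives $\mathcal G\le\bar g\sqrt{2y}-B_0(y)$, where $y=t+a>\delta$. The derivative of this bound has the sign of

$$\bar g-2\sigma y+\tfrac83ay^2-\tfrac{16}{15}y^3 .$$

The roots of this cubic are near $0.150$, $0.590$ and $2.992$. The bound is maximal at the last root, where it is below $2.149$. So (21) holds.

*3) The case $k=0$.* If $t-d_0>1$, then $y_0>\zeta_1$, and (20) gives $\mathcal G<1.552+0.127$.

Otherwise use $[V-U]_+\le V+(-U)_+$. The function $(-U)_+$ equals $-P$ on $[0,\sqrt3]$ and vanishes elsewhere. On that interval its transform is $\sqrt{2y}\,(\frac23y-\frac{16}{105}y^3)$. This is maximal at $y^2=15/8$, where it is below $0.864$.

Let $P_*=P\cdot\mathbf 1_{[-\sqrt3,0]}$. For $0\le y\le\sqrt3$,

$$\langle P_*\rangle(y-\sqrt3)=\sqrt{2y}\,\big(\tfrac43y-\tfrac{8\sqrt3}{15}y^2+\tfrac{16}{105}y^3\big).$$

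This is maximal at $y=(5\sqrt3-\sqrt{15})/4$, where it is below $0.826$.

For $b\le1$ we have $V(b)\le P_*(-1+(b+1)/1.11)$. On $[-a,1]$ this holds because $P_*$ is unimodal with its peak at $-1$. On the linear part $[-a-p/\sigma,-a]$ of $V$, it holds at both ends, and the right side is concave there.

Dilation by $1.11$ multiplies the maximum of the transform by $\sqrt{1.11}$. Thus $\mathcal G<0.864+0.871$, and (21) holds.

*4) The case $k=1$ with $\min y_j\notin(0,\delta)$.* Relabel so that $y_0\le y_1$. If $y_0\le0$, then $H<0.284$.

If $y_0\ge\delta$, the excess $(g(y_1-z)-g(y_0-z))_+$ vanishes for $z\le\delta-(a-1)=1-m$. It is at most $\bar g$, and its integral is at most $\int g<0.718\,\bar g$. Since the weight $1/\sqrt{2z}$ decreases,

$$H\le B(\delta)+\bar g\Big(\sqrt{2(1.718-m)}-\sqrt{2(1-m)}\Big)<0.365 .$$

Either way $\mathcal G<1.552+0.365$, and (21) holds.

### C. Configurations Near the Trapezoid

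It remains to treat $k=1$ with $-m<t<n$ and, after relabeling, $0<y_0<\delta$ and $y_0\le y_1$. Put

$$\tau=t-t_*,\qquad\beta=y_0-\zeta_0,\qquad\eta=y_1-\zeta_1 .$$

Then $|d_1-d_0|=\delta+\eta-\beta$, and both differences are at least $\delta+\tau-\eta$. So the price terms in (6) contribute at most $\chi(\eta-\beta)+\chi(\eta-\tau)$. Define

$$\tilde\chi(\eta)=\max_\tau\big[\kappa\tau-0.4\tau^2+\chi(\eta-\tau)\big].$$

The bracket is uniformly concave in $\tau$. Setting its derivative to zero gives

$$\tilde\chi(\eta)=\begin{cases}\kappa\eta-\frac2{105}\eta^2,&0\le\eta\le26.25\kappa,\\[2pt]\kappa\eta+\frac2{95}\eta^2,&-23.75\kappa\le\eta\le0,\end{cases}$$

and $\tilde\chi$ is constant beyond each end of this range. By (16), (17) and (20), it suffices to show that

$$\Delta:=H-B(\zeta_0)-B(\zeta_1)+\chi(\eta-\beta)+\tilde\chi(\eta)\le0 .$$

*1) The case $y_1\le1.17$.* Replace $g$ by its least nondecreasing majorant, and both $y_j$ by $1.17$. Since $2/3-P(v)\ge(v+1)^2$ for $v\le-1$,

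$$H\le\bar g\sqrt{2.34}-\frac{(a-1)^3}{3\sqrt{2.34}}<0.407 .$$

Here $\eta<-23.75\kappa$, so $\chi(\eta-\beta)+\tilde\chi(\eta)\le0.625\kappa^2<0.0004$. As $B(\zeta_0)+B(\zeta_1)>0.409$, we get $\Delta<-0.001$.

In the last two cases we write $H=B(y_0)+B(y_1)-\Theta$, where

$$\Theta=\int_0^\infty\min\big(g(y_0-z),g(y_1-z)\big)\frac{dz}{\sqrt{2z}}\ge0 .$$

*2) The case $\eta\ge0$.* By (18) and the definition of $\tilde\chi$,

$$\Delta\le2\tilde\chi(\eta)+B(\zeta_1+\eta)-B(\zeta_1).$$

By (19), this is at most $-0.006\eta^2$ for $\eta\le26.25\kappa$. It decreases for larger $\eta$.

*3) The case $y_1>1.17$ and $\eta<0$.* By (18) and (19), and since $0.068+2/95<0.09$,

$$\Delta\le-0.4\beta^2+0.09\eta^2-\Theta+\big[\chi(\eta-\beta)-\kappa(\eta-\beta)\big].$$

If $\beta\le\eta$, the bracket is nonpositive and $\eta^2\le\beta^2$. So $\Delta\le-0.31\beta^2$.

Otherwise let $\xi=\beta-\eta>0$. The bracket is at most $0.02\xi^2$. The two supports overlap in the interval $[y_1-\delta,y_0]\subset(0,y_0]$, of length $\xi$. By concavity, both $g(s)$ and $g(\delta-\xi+s)$ are at least $(\xi/\delta)\,g(s\delta/\xi)$ for $0\le s\le\xi$. Hence

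$$\Theta\ge\frac{\xi^2\int g}{\delta^2\sqrt{2y_0}}=\frac{n\delta\,\xi^2}{12\sqrt{2y_0}} .$$

If $\beta\ge0$, then $\eta^2\le\xi^2$, and $y_0<\delta$ gives $\Theta\ge0.116\xi^2$. So $\Delta\le-0.4\beta^2-0.006\xi^2$.

If $\beta<0$, then $y_0<\zeta_0$ gives $\Theta\ge0.139\xi^2$, and

$$\Delta\le0.09(\xi+|\beta|)^2-0.4\beta^2-0.119\xi^2 .$$

This form is negative definite because $0.029\cdot0.31>0.09^2$. This proves (6).

For the last assertion of the lemma, note that every case except the final two has a fixed positive margin. In those two, the strict quadratic bounds and the uniform concavity in the definition of $\tilde\chi$ show that near-equality forces $\eta,\beta,\tau\to0$. This is the stated convergence. $\blacksquare$

## Appendix B: The Area of Long Cells

Let $K$ be a compact subset of the interior of $\Omega$ on which $J\ne0$, and let $d>0$. We show that there is a constant $c_0$ such that

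$$|C\cap K|\le c_0\int_C(\varphi-c)^2$$

for every compact convex $C\subset\Omega$ of diameter at least $d$ and every real $c$.

Where $J\neq0$, the first and second derivatives in a given direction cannot both vanish. By compactness there is $c_1>0$ such that one of $|\nabla\varphi\cdot\mathbf e|$ and $|\mathbf e^T\nabla^2\varphi\,\mathbf e|$ is at least $c_1$, at every point of $K$ and for all $d/2\le\|\mathbf e\|\le\sqrt2$.

Each $\mathbf x\in C\cap K$ is at distance at least $d/2$ from an endpoint $\mathbf p$ of a fixed diameter of $C$. Consider the points $\mathbf x_j=\mathbf x+js(\mathbf p-\mathbf x)$ for $j=0,1,2$. Choose $s\le1/4$ small, depending only on $\varphi$, $K$ and $d$. By Taylor's formula, the first or second difference of the values $\varphi(\mathbf x_j)$ has modulus at least $c_1s^2/2$. Hence $|\varphi(\mathbf x_j)-c|\ge c_1s^2/8$ for some $j$.

Each map $\mathbf x\mapsto\mathbf x_j$ sends $C$ into itself with Jacobian at least $1/4$. Summing over the three values of $j$ and the two endpoints gives

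$$(c_1s^2/8)^2\,|C\cap K|\le24\int_C(\varphi-c)^2.\qquad\blacksquare$$
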